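\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\heading}[1]{\vskip .3cm \noindent\textbf{#1}\hskip .4cm}
\newcommand{\C}{\mathcal C}
\newcommand{\PP}{\mathcal P}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\IN}{\mathsf{in}}

\begin{document}

\title{The Price of Information Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mediator who commits to a public signal may not know what is common knowledge among the players. We determine how much this can cost. Fix a finite information structure and any refinement of the mediator's partition. Over finite games with nonnegative mediator payoffs and mediator-preferred equilibria, the worst-case ratio between the values of the two mediators equals the value of an explicit linear program defined by information loops. It does not depend on the (full-support) prior. Fractional arboricity and the fractional chromatic number arise as special cases. With one player, the same program gives the worst-case value of screening. We also characterize convexity of the feasible set of joint posteriors, for any number of players and any given prior. With one player, this set is convex exactly when learning the player's information is worthless in every common-value game.
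\end{abstract}

\noindent\emph{JEL} classification: C72, D82, D83.

\section{Introduction}

How much does a mediator lose by not knowing what its audience already knows? Lagziel and Lehrer (2025) study a partially informed mediator who sends a public signal to privately informed players. They show that a profile of posteriors can be implemented only if certain likelihood ratios multiply to one along every \emph{information loop}, a closed chain of common knowledge components (CKCs) linked by states that the mediator cannot tell apart. In their leading example, one loop lowers the probability of trade from $\frac45$ to $\frac35$. Their characterization says which beliefs the loops rule out. We ask what the loops cost.

Let $F$ be the mediator's partition and let $G$ refine it. In the main case of interest, $G$ adds only the identity of the CKC. This gives the mediator nothing new to tell the players, but allows it to tailor its experiment. The \emph{price} $\Pi(F,G)$ is the supremum, over finite games, of the factor by which replacing $F$ with $G$ raises the mediator's value. Throughout, the state space is finite, the prior has full support, the mediator's payoff is nonnegative, and the equilibrium played is the one it prefers.

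We compute this price for every information structure, every number of players and every refinement. We also compute the worst-case additive loss. Both come from one polytope, which records how often, in each CKC, the less informed mediator can reproduce the beliefs induced by the better informed one.

\heading{Ruling out a design: motivating example.}
A provider knows which of $d$ designs its technology uses. A firm privately receives an assessment that rules out one incorrect design. A provider who saw the assessment could run a different experiment for each of the $d$ assessments. What share of that provider's value can be secured without seeing it?

Picking an assessment at random, announcing it, and running its experiment secures $1/d$. For $d=3$ one can do twice as well. Any two assessments have only one design in common, and their experiments can be combined so that each type of firm sees the other type's experiment as pure noise. Choosing the pair at random secures $\frac23$. All three assessments together form a loop.

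For $d=4$, every two assessments form a loop, yet the provider can secure $\frac13$. It knows that one assessment is impossible, so it picks uniformly among the other three and announces its choice. A firm hears its own assessment announced with probability $\frac13$ at every design it considers possible. That announcement therefore leaves its belief unchanged, and the intended experiment follows.

Our main theorem implies that neither $\frac23$ nor $\frac13$ can be improved, whatever the prior.

\heading{The characterization.}
The example uses two devices: serving several CKCs at once, and serving a family of CKCs only where the mediator considers it possible. Theorem~\ref{th:main} shows that no other device helps in the worst case. Call a family of CKCs \emph{safe} if $G$ adds no information inside its members and breaks no loop among them. Cover the CKCs fractionally by safe families, and charge each family to every cell of $F$ that it meets. The price is the least possible maximal charge.

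When $G$ adds the identity of the CKC and each CKC meets at most two cells of $F$, the price is the fractional arboricity of an associated graph (Proposition~\ref{pr:pairs}). In general it can be the fractional chromatic number of any graph, and one extra bit of knowledge can multiply the mediator's value by an arbitrarily large factor (Proposition~\ref{pr:color}).

We then relate losses to the non-convexity found by Lagziel and Lehrer. For one player, they characterize when the feasible set is convex under all priors. Theorem~\ref{th:convex} characterizes convexity for any number of players and each given prior. Theorem~\ref{th:common} gives convexity an economic meaning. With one player, it holds if and only if the mediator never gains from learning the player's information, in games whose payoffs depend on the state only through $F$.

\heading{Related literature.}
The model and the loop condition are taken from Lagziel and Lehrer (2025), who build on Aumann (1976), Rodrigues-Neto (2009) and Hellman and Samet (2012). Information loops were introduced by Lagziel, Lehrer and Wang (2025), who ask when one mediator can match another's equilibrium outcomes in every game. The idea that loops obstruct replication across CKCs, and that replication is possible in their absence, is theirs. Our Lemma~\ref{le:glue} is a variant of it, and we claim no novelty for exact replication. Our contribution is the exact size of the shortfall when replication fails. The step is similar in spirit to the one from Blackwell's (1951) order to Le Cam's (1964) deficiency.

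The closest quantitative result is due to Candogan and Strack (2023). For a receiver with $k$ types, independent of a real-valued state, they show that a public signal secures $1/k$ of the value of optimal screening, and that this is tight in some problems. Kolotilin, Mylovanov, Zapechelnyuk and Li (2017) and Guo and Shmaya (2019) give binary-action settings in which screening has no value. Theorem~\ref{th:menu} gives the tight constant for each finite one-player information structure and each prior. It equals $k$ when every type is compatible with each of at least two cells of $F$, but it can stay bounded as $k$ grows.

Berker et al.\ (2026) realize the fractional chromatic number as the value of recall in a decision problem with imperfect recall, and deduce hardness of approximation. Proposition~\ref{pr:color} is an analogue for mediators. Our proofs also use three familiar tools: gluing distributions along a tree (Vorob'ev, 1962), quadratic scoring rules, and contagion (Rubinstein, 1989; Morris, Rob and Shin, 1995).

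\heading{The structure of the paper.}
Section~\ref{s:prelim} sets up the model. Section~\ref{s:main} gives the main theorem and evaluates the price. Section~\ref{s:convex} concerns convexity, and Section~\ref{s:ext} treats screening and the value of one bit. The proofs are in the appendix.

\section{Preliminaries}\label{s:prelim}

The state space $\Omega$ is finite and carries a strictly positive prior $\mu$. Each of $n\ge1$ players has a partition $\PP_i$ of $\Omega$. The CKCs are the cells of the finest common coarsening of these partitions, denoted $\C$. Any two states of a CKC are joined by a chain of fewer than $|\Omega|$ steps, each inside a cell of some player.

For a partition $F$, we write $F(\omega)$ for the cell containing $\omega$. An \emph{$F$-experiment} is a map $\tau:\Omega\to\Delta(S)$, with $S$ finite, that is constant on the cells of $F$. Its signal is public. For $C\in\C$, let $D_C(\tau)$ be the distribution, conditional on $C$, of the posterior $\mu_\tau(\cdot\mid C,s)\in\Delta(C)$. Thus signal $s$ contributes mass $\sum_{\omega\in C}\mu(\omega\mid C)\tau(s\mid\omega)$ to that posterior. The posterior determines the beliefs of all players on $C$.

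\subsection{Games and the price}

A \emph{game} consists of finite action sets, a payoff $u_i(\omega,a)$ for each player, and a payoff $v(\omega,a)\ge0$ for the mediator. The mediator commits to an experiment. The players observe their cells and the signal, and play the Bayesian equilibrium that is best for the mediator.

Both the CKC and the signal are common knowledge, so play separates across the pairs $(C,s)$. Let $v_C(\nu)$ be the mediator's highest equilibrium payoff in the game on $C$ with prior $\nu\in\Delta(C)$. The contribution of $C$ and the value of the partition $F$ are
\[
W_C(\tau)=\mu(C)\int v_C\,dD_C(\tau),
\qquad
V(F)=\sup_{\tau}\sum_{C\in\C}W_C(\tau),
\]
where $\tau$ ranges over $F$-experiments.

\begin{definition}
Let $G$ refine $F$. The \emph{price} $\Pi(F,G)$ is the least $c$ such that $V(G)\le c\,V(F)$ in every game, and is $\infty$ if no such $c$ exists. We write $F^*$ for the coarsest common refinement of $F$ and $\C$, and set $\Pi(F)=\Pi(F,F^*)$.
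\end{definition}

With one player, $\C=\PP_1$, and $F^*$ describes a mediator who also observes the player's private information.

\subsection{Circuits and safe families}

Consider the bipartite multigraph whose vertices are the CKCs and the cells of $F$, and in which each state is an edge joining its CKC to its cell. We call its cycles circuits.

\begin{definition}
A \emph{circuit} is a sequence $((\omega_j,\bar\omega_j))_{j=1}^m$, with $m\ge1$ and indices modulo $m$, such that:
\begin{enumerate}[(i)]
\item $\omega_j\ne\bar\omega_j$ lie in one CKC $C_j$, and $C_1,\dots,C_m$ are distinct;
\item $\bar\omega_j$ and $\omega_{j+1}$ lie in one cell $f_j$ of $F$, and $f_1,\dots,f_m$ are distinct.
\end{enumerate}
The refinement $G$ \emph{breaks} the circuit if $G(\bar\omega_j)\ne G(\omega_{j+1})$ for some $j$. A family $A\subseteq\C$ is \emph{safe} if $G$ breaks no circuit whose CKCs all belong to $A$.
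\end{definition}

In the terminology of Lagziel and Lehrer, a circuit with $m=1$ consists of the endpoints of an $F$-cycle, and one with $m\ge2$ is a fully informative $F$-loop. Subfamilies of safe families are safe. The partition $F^*$ breaks exactly the circuits with $m\ge2$. So for $G=F^*$, a family is safe if and only if the graph joining its members to the cells of $F$ that they meet is a forest.

We write $F(C)$ for the set of cells of $F$ that meet $C$, and $F(A)=\bigcup_{C\in A}F(C)$.

\section{Replication and main result}\label{s:main}

\subsection{The replication polytope}

On a safe family the additional knowledge is unnecessary. (Proof in Appendix~\ref{a:glue}.)

\begin{lemma}\label{le:glue}
If $A$ is safe, then for every $G$-experiment $\sigma$ there is an $F$-experiment $\tau^A$ with $D_C(\tau^A)=D_C(\sigma)$ for all $C\in A$.
\end{lemma}

The mediator can announce a safe family $A$ with probability $\lambda_A$ and then run $\tau^A$. The announcement is uninformative inside each member of $A$ if it has the same probability on all cells in $F(A)$. It need not be made on any other cell. This leads to the following set.

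\begin{definition}
The \emph{replication polytope} $X=X(F,G)$ is the set of $x\in\mathbb R_+^{\C}$ for which there are weights $\lambda_A\ge0$ on the nonempty safe families such that
\begin{equation}\label{eq:X}
x_C\le\sum_{A\ni C}\lambda_A\quad\text{for all }C\in\C,
\qquad
\sum_{A:\,f\in F(A)}\lambda_A\le1\quad\text{for all }f\in F.
\end{equation}
We call the last sum the \emph{load} of $f$. For $w\in\mathbb R_+^{\C}$, let $h(w)=\max_{x\in X}w\cdot x$.
\end{definition}

The polytope lies in $[0,1]^{\C}$. It does not depend on the prior, and it depends on the players' partitions only through $\C$.

\subsection{Main characterization}

Announcing a family is a very special way to build an experiment. The main theorem says that it nevertheless gives every guarantee that can be given. (Proof in Appendix~\ref{a:main}.)

\begin{theorem}\label{th:main}
Fix the players' partitions, a strictly positive prior, a partition $F$ and a refinement $G$ of $F$. For $x\in\mathbb R_+^{\C}$, the following are equivalent.
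\begin{enumerate}[(i)]
\item $x\in X(F,G)$.
\item For every $G$-experiment $\sigma$ there is an $F$-experiment $\tau$ such that $D_C(\tau)\ge x_C\,D_C(\sigma)$, as measures, for all $C\in\C$.
\item In every game, $V(F)\ge\sum_C x_C\,W_C(\sigma)$ for every $G$-experiment $\sigma$.
\end{enumerate}
\end{theorem}

The main step is that (iii) implies (i). We choose a target signal that is almost uninformative, so the better informed mediator can send it almost surely. Its likelihood ratios violate consistency on every broken circuit, so any one signal of the less informed mediator can match it only on a safe family. On each matched CKC the likelihood of that signal is nearly constant. Cutting it into level sets then produces weights that satisfy \eqref{eq:X}. Finally, a contagion game pays the mediator only when the whole CKC is matched.

\begin{corollary}\label{co:price}
In the setting of Theorem~\ref{th:main}:
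\begin{enumerate}[(a)]
\item The price is
\begin{equation}\label{eq:price}
\Pi(F,G)=\min\Bigl\{\max_{f\in F}\sum_{A:\,f\in F(A)}\lambda_A\;:\;\lambda\ge0,\ \sum_{A\ni C}\lambda_A\ge1\text{ for all }C\in\C\Bigr\},
\end{equation}
where $A$ ranges over safe families. It is infinite if $G$ splits some set $C\cap f$. Otherwise it is at most the largest number of CKCs that meet one cell of $F$.
\item The supremum of $V(G)-V(F)$ over games with $0\le v\le1$ is
\[
1-\max_{x\in X(F,G)}\sum_{C}\mu(C)\,x_C .
\]
\end{enumerate}
\end{corollary}

\subsection{Evaluating the price}

In this subsection $G=F^*$. Suppose first that each CKC meets at most two cells of $F$. Form a multigraph on the vertex set $F$ with one edge for each CKC that meets two cells. For $U\subseteq F$, let $E(U)$ be the set of edges with both ends in $U$. (Proof in Appendix~\ref{a:comb}.)

\begin{proposition}\label{pr:pairs}
Suppose every CKC meets at most two cells of $F$, and some CKC meets two. Then $X(F,F^*)$ is the set of $x\in[0,1]^{\C}$ with $\sum_{C\in E(U)}x_C\le|U|-1$ for all nonempty $U\subseteq F$. Hence the price is the fractional arboricity,
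\[
\Pi(F)=\max_{U\subseteq F,\ |U|\ge2}\frac{|E(U)|}{|U|-1}.
\]
The loss in Corollary~\ref{co:price}(b) is the least total probability of a set of CKCs whose removal leaves a forest.
\end{proposition}

In particular, a single cycle of $m$ such CKCs has price $m/(m-1)$, so long loops are cheap. The technology-adoption structure of Lagziel and Lehrer has $m=2$. Its price is $2$, while their game exhibits the ratio $\frac43$.

\begin{example}\label{ex:prices}
The mediator observes one of $d\ge2$ quality levels, and a single player observes an assessment.
\begin{enumerate}[(a)]
\item \emph{Each of $k$ assessments is possible at every level.} No two assessments are safe together, and every level meets all of them. The price is $k$.
\item \emph{The assessment rules out one level.} For $d=3$, Proposition~\ref{pr:pairs} gives $\frac32$. For $d\ge4$, no two assessments are safe together, and every level meets $d-1$ of them. The price is $d-1$.
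\item \emph{The assessment names a pair containing the true level.} There are $\binom d2$ assessments, and the price is $d/2$.
\item \emph{The assessment names $r\ge2$ consecutive levels containing the true one}, where $d\ge2r-2$. The price is $r-1$, however large $d$ is. Indeed, windows whose first levels are congruent modulo $r-1$ form a safe family, which gives the upper bound. The first $r-1$ windows all contain levels $r-1$ and $r$. No two of them are safe together, so level $r$ has load at least $r-1$.
\end{enumerate}
\end{example}

\section{Convexity of the feasible set}\label{s:convex}

A signal with $F$-measurable likelihood $t$ induces a \emph{joint belief}: the posterior of every player at every state in the support $\{t>0\}$. The joint beliefs that arise in this way form the \emph{feasible set}. As in Lagziel and Lehrer (2025), it is \emph{convex} if it contains all mixtures of any two of its members that have the same support.

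For a cell $p$ of any player, let $q_p=(\mu(f\mid p))_{f\in F}$ be the belief held at $p$ about the mediator's information. Let $Q$ be the set of \emph{distinct} vectors $q_p$, over all cells of all players. The \emph{belief graph} is the bipartite graph that joins $q\in Q$ to $f\in F$ when $q(f)>0$. (Proof in Appendix~\ref{a:convex}.)

\begin{theorem}\label{th:convex}
For any number of players and any strictly positive prior, the feasible set is convex if and only if the belief graph is a forest.

Moreover, consider the graph joining each set in $\bigcup_i\PP_i$ to the cells of $F$ that it meets. If it is a forest, the feasible set is convex for every such prior. Otherwise the feasible set is non-convex for almost every prior.
\end{theorem}

For one player, the second part is due to Lagziel and Lehrer (2025, Theorem~2 and Proposition~2).

Convexity and a price of one are different properties. A fully informed mediator has price one, but with two players its feasible set may be non-convex. Conversely, if the assessment in Example~\ref{ex:prices}(a) is independent of quality, then $Q$ is a single point and the feasible set is convex, although the price is $k$.

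In the latter case the loss arises only because payoffs may depend on the assessment itself. Say that a game has \emph{common values} if all payoffs depend on $\omega$ only through $F(\omega)$. The technology-adoption game has this form. In this class, non-convexity is exactly what makes ignorance costly. (Proof in Appendix~\ref{a:common}.)

\begin{theorem}\label{th:common}
Suppose there is one player.
\begin{enumerate}[(a)]
\item For each strictly positive prior, the feasible set is convex if and only if $V(F^*)=V(F)$ in every common-value game.
\item The least $c$ such that $V(F^*)\le c\,V(F)$ for all strictly positive priors and all common-value games is $\Pi(F)$. This remains true if $v$ must depend only on the action and take values in $\{0,1\}$.
\end{enumerate}
\end{theorem}

Thus, once the prior may vary, differences in beliefs alone can generate the full price.

\section{Extensions and applications}\label{s:ext}

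\subsection{The value of screening}

A mediator who cannot observe a single player's information can try to elicit it. It offers a finite menu of $F$-experiments. The player, knowing his cell, chooses one, observes its signal and acts. Ties are resolved in the mediator's favor. Let $V^{\rm menu}(F)$ be the supremum of the mediator's payoff over menus. (Proof in Appendix~\ref{a:menu}.)

\begin{theorem}\label{th:menu}
Suppose there is one player, and fix any strictly positive prior. The least $c$ such that $V^{\rm menu}(F)\le c\,V(F)$ in every game is $\Pi(F)$.
\end{theorem}

So incentive constraints do not reduce the worst-case gap. Example~\ref{ex:prices}(a) gives a finite-state counterpart of the bound of Candogan and Strack (2023). In Example~\ref{ex:prices}(d) with $r=3$, a public signal always secures half of the screening value, however many types there are, and one half is tight.

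\subsection{The value of one bit}

One might expect that splitting each cell of $F$ in two can at most double the mediator's value, since the mediator could guess the missing bit. But the players may not know whether the guess was right, and wrong guesses then distort their beliefs. In fact there is no bound at all.

The \emph{fractional chromatic number} $\chi^*(J)$ of a graph $J$ is the least total weight on independent sets that covers every vertex with weight at least one. (Proof in Appendix~\ref{a:comb}.)

\begin{proposition}\label{pr:color}
For every graph $J$ on $k$ vertices there is a one-player information structure with $k$ CKCs, and a refinement $G$ splitting each cell of $F$ into at most two parts, such that
\[
\Pi(F,G)=\Pi(F)=\chi^*(J).
\]
In particular, one bit can have price $k$. For every $\varepsilon>0$, it is NP-hard to approximate $\Pi(F)$ within a factor $|\C|^{1-\varepsilon}$.
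\end{proposition}

Unless $\mathrm P=\mathrm{NP}$, then, the program \eqref{eq:price} cannot be replaced by an efficiently computable formula.

\section{Conclusion}

Information loops determine the worst-case value of any additional knowledge to a mediator who signals publicly. The best guarantee comes from a simple policy: announce a safe family at random and reproduce the better informed mediator's experiment on it. With one player, the same number measures the worst-case value of screening, and in common-value games a loss is possible exactly when the feasible set is non-convex.

Our lower bounds use games with many actions, and restricted classes such as binary-action games may have a smaller price. We have not determined the price for partitions that are not nested, or for private signals sent to several players.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{le:glue}}\label{a:glue}

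Restrict all partitions to $\Omega_A=\bigcup_{C\in A}C$. We can pass from $G$ to $F$ by repeatedly merging two cells that lie in one cell of $F$. Let $H$ be an intermediate partition, let $g,g'$ be the next two cells to be merged, and let $\tau$ be an $H$-experiment on $\Omega_A$. It suffices to find an $H$-experiment $\tau'$ that is equal on $g$ and $g'$ and has $D_C(\tau')=D_C(\tau)$ for all $C\in A$.

Consider the bipartite multigraph on $A$ and $H$ whose edges are the states of $\Omega_A$. We claim that $g$ and $g'$ lie in different components. Otherwise, let $Z$ be the set of states on a simple path from $g$ to $g'$. It has an odd number of states in each of $g$ and $g'$, and an even number in every other cell of $H$ and in every CKC. Since $g$ and $g'$ lie in one cell of $F$, it has an even number of states in every cell of $F$. An edge set with even degrees is a disjoint union of cycles, so $Z$ is a disjoint union of circuits with CKCs in $A$.

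None of these circuits is broken, so the states of each can be paired within cells of $G$. Hence $Z$ has an even number of states in every cell of $G$, and therefore in $g$. This contradiction proves the claim.

Let $E$ be the set of states in the component of $g$. Every cell of $H$ and every member of $A$ lies inside $E$ or outside it, and $g'$ lies outside. Define
\[
\tau'(s,s'\mid\omega)=
\begin{cases}
\tau(s\mid\omega)\,\tau(s'\mid g') & \text{if }\omega\in E,\\
\tau(s\mid g)\,\tau(s'\mid\omega) & \text{if }\omega\notin E.
\end{cases}
\]
This is an $H$-experiment, and it equals $\tau(s\mid g)\tau(s'\mid g')$ on both $g$ and $g'$. On each $C\in A$, one coordinate is generated by $\tau$ and the other is independent noise. So $D_C(\tau')=D_C(\tau)$.

Starting from $\sigma$ and performing all the merges defines an experiment on the cells in $F(A)$. Extend it arbitrarily to the other cells of $F$. \qed

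\subsection{Proofs of Theorem~\ref{th:main} and Corollary~\ref{co:price}}\label{a:main}

Fix $\eta\in(0,1)$. List the cells of $G$ as $g_1,\dots,g_{|G|}$, and define
\[
\phi(\omega)=\eta\,2^{-k}\quad\text{for }\omega\in g_k,
\qquad
\delta=\frac{\eta\,2^{-|G|}}{2|\C|}.
\]
Let $\sigma^\eta$ be the binary $G$-experiment that sends the signal $s^*$ with probability $e^{-\phi(\omega)}\in(e^{-\eta},1)$. Say that $t:\Omega\to[0,1]$ \emph{fits} $C$ if $t>0$ on $C$ and any two values of $\log t+\phi$ on $C$ differ by at most $\delta$. For an experiment $\tau$, write $t_s=\tau(s\mid\cdot)$.

\begin{lemma}\label{le:fit}
For every strictly positive prior, every $F$-experiment $\tau$ and every $w\in\mathbb R_+^{\C}$,
\[
\sum_{C}w_C\,\Pr(t_s\text{ fits }C\mid C)\le e^{2\eta}\,h(w).
\]
\end{lemma}

\begin{proof}
We first show that the CKCs fitted by an $F$-measurable $t$ form a safe family. Take a circuit whose CKCs are all fitted. Since $t(\bar\omega_j)=t(\omega_{j+1})$, we have $\sum_j[\log t(\omega_j)-\log t(\bar\omega_j)]=0$. Therefore
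\[
\Bigl|\sum_j[\phi(\omega_{j+1})-\phi(\bar\omega_j)]\Bigr|
=\Bigl|\sum_j[(\log t+\phi)(\omega_j)-(\log t+\phi)(\bar\omega_j)]\Bigr|
\le|\C|\,\delta<\eta\,2^{-|G|}.
\]
The cells $f_j$ are distinct, so different terms on the left involve different cells of $G$. If the circuit were broken, the sum on the left would be a nonempty signed sum of distinct numbers $\eta2^{-k}$. Such a sum is a nonzero integer multiple of $\eta2^{-|G|}$. So the circuit is not broken.

Let $z_{s,C}=\min_C t_s$ if $t_s$ fits $C$, and $z_{s,C}=0$ otherwise. Put $x_C=\sum_s z_{s,C}$. On a fitted CKC we have $t_s\le e^{\eta+\delta}z_{s,C}\le e^{2\eta}z_{s,C}$. Hence $\Pr(t_s\text{ fits }C\mid C)\le e^{2\eta}x_C$, and it remains to show that $x\in X$.

For $\theta\in(0,1)$, the family $A_{s,\theta}=\{C:z_{s,C}>\theta\}$ consists of CKCs fitted by $t_s$, so it is safe. For nonempty $A$, set
\[
\lambda_A=\sum_s\int_0^1\mathbf 1\{A_{s,\theta}=A\}\,d\theta .
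\]
Then $\sum_{A\ni C}\lambda_A=x_C$. If $f\in F(A_{s,\theta})$, then $\theta<\tau(s\mid f)$. So the load of $f$ is at most $\sum_s\tau(s\mid f)=1$.
\end{proof}

\begin{lemma}\label{le:game}
For every $w\in\mathbb R_+^{\C}$ there is a game in which $v\in\{0,w_C/\mu(C)\}$ on each $C$, $W_C(\sigma^\eta)\ge e^{-\eta}w_C$ for all $C$, and $V(F)\le e^{2\eta}h(w)$.
\end{lemma}

\begin{proof}
For a cell $p$ of any player, let $\nu_p$ be the distribution on $p$ proportional to $\mu e^{-\phi}$, extended by zero outside $p$. Choose $K$ so large that, for every such $p$, each $\beta\in\Delta(p)$ with $\|\beta-\nu_p\|_\infty\le|\Omega|/K$ satisfies
\begin{equation}\label{eq:K}
\beta>\frac1K\ \text{ on }p,
\qquad
\max_p\log\frac{\beta}{\nu_p}-\min_p\log\frac{\beta}{\nu_p}\le\frac{\delta}{|\Omega|}.
\end{equation}

Each player chooses either the action $\IN$ or a bet against some state $b\in\Omega$. At $\omega$, the bet against $b$ pays player $i$
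\[
K\bigl(\nu_{\PP_i(\omega)}(b)-\mathbf 1\{\omega=b\}\bigr).
\]
The action $\IN$ pays $1$ if all other players (if any) choose $\IN$, and $1-K$ otherwise. On $C$, the mediator receives $w_C/\mu(C)$ if everyone chooses $\IN$, and $0$ otherwise.

After $s^*$, the belief at $p$ is $\nu_p$. Every bet has expected payoff zero, so it is a strict equilibrium for everyone to choose $\IN$. This gives $W_C(\sigma^\eta)\ge e^{-\eta}w_C$.

Now take a signal with likelihood $t$ and any equilibrium that follows it. Call a player's cell \emph{active} if it has positive posterior probability and he chooses $\IN$ there with positive probability. Let $p$ be active, with belief $\beta$.

Since $\IN$ pays at most $1$, we have $\nu_p(b)-\beta(b)\le1/K$ for all $b$. Hence $\|\beta-\nu_p\|_\infty\le|\Omega|/K$, and \eqref{eq:K} holds. The expected payoffs of the bets sum to zero, so $\IN$ has a nonnegative expected payoff. The player therefore assigns probability at most $1/K$ to some opponent not choosing $\IN$. Every state of $p$ has probability above $1/K$, so at every state of $p$ each opponent chooses $\IN$ with positive probability. Thus every cell that meets $p$ is active.

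It follows that if one cell in a CKC $C$ is active, all are. On each of them $t>0$ and $\beta/\nu_p$ is proportional to $te^{\phi}$. Applying \eqref{eq:K} along chains of fewer than $|\Omega|$ steps shows that $t$ fits $C$. So the mediator earns nothing on CKCs that are not fitted, and Lemma~\ref{le:fit} bounds $V(F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i)$\Rightarrow$(ii). Take $\lambda$ as in \eqref{eq:X} and the experiments $\tau^A$ of Lemma~\ref{le:glue}. Let $\tau$ send the signal $(A,r)$ with probability $\lambda_A\tau^A(r\mid\omega)$ if $F(\omega)\in F(A)$, and with probability zero otherwise. Loads are at most one, so one further signal completes an $F$-experiment. If $C\in A$, the signals $(A,r)$ contribute exactly $\lambda_AD_C(\sigma)$ to $D_C(\tau)$. Summing over $A\ni C$ gives (ii).

(ii)$\Rightarrow$(iii). Since $v_C\ge0$, we have $W_C(\tau)\ge x_CW_C(\sigma)$ for every $C$.

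(iii)$\Rightarrow$(i). Suppose $x\notin X$. Some $w$ satisfies $w\cdot x>\max_{y\in X}w\cdot y$. Replacing $w$ with its positive part does not lower the left side. It does not change the right side, because $X$ is closed under setting coordinates to zero. So we may take $w\ge0$. For small $\eta$, the game of Lemma~\ref{le:game} satisfies
\[
\sum_Cx_CW_C(\sigma^\eta)\ge e^{-\eta}\,w\cdot x>e^{2\eta}h(w)\ge V(F),
\]
and (iii) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:price}]
(a) The inequality $V(G)\le cV(F)$ for all games is statement (iii) for the constant vector $1/c$. It holds if and only if this vector lies in $X$, and rescaling $\lambda$ by $c$ gives \eqref{eq:price}. If $G$ splits some $C\cap f$, no safe family contains $C$ and the program is infeasible. Otherwise every singleton is safe, and giving each weight one yields the stated bound.

(b) If $v\le1$, then $W_C(\sigma)\le\mu(C)$. For $x\in X\subseteq[0,1]^{\C}$, statement (iii) gives $V(G)-V(F)\le\sum_C(1-x_C)\mu(C)$. For the reverse bound, apply Lemma~\ref{le:game} with $w_C=\mu(C)$ and let $\eta\to0$.
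\end{proof}

\subsection{Proofs of Propositions~\ref{pr:pairs} and~\ref{pr:color}}\label{a:comb}

\begin{proof}[Proof of Proposition~\ref{pr:pairs}]
A family is safe exactly when its edges form a forest. CKCs that meet only one cell may be added freely. By Edmonds (1971), the convex hull of the incidence vectors of forests consists of the nonnegative edge vectors with $\sum_{C\in E(U)}x_C\le|U|-1$ for all nonempty $U$. So any $x$ satisfying the stated inequalities is dominated by a convex combination of incidence vectors of safe families, and lies in $X$.

Conversely, fix $U$ and $f_0\in U$. The edges of a safe family $A$ that lie in $E(U)$ form a forest on $U\cap F(A)$. Their number is thus at most $|(U\setminus\{f_0\})\cap F(A)|$. Multiply by $\lambda_A$ and sum over $A$. This bounds $\sum_{C\in E(U)}x_C$ by the total load of $U\setminus\{f_0\}$, which is at most $|U|-1$.

The remaining claims follow from Corollary~\ref{co:price}. The constant vector $1/c$ lies in $X$ exactly when $c$ is at least the stated maximum, and $\sum_C\mu(C)x_C$ is maximized at the incidence vector of a safe family.
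\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:color}]
Take a state $\omega_j$ for each vertex $j$ of $J$, and a state $\omega_{j,e}$ for each edge $e\ni j$. The player's cells are $C_j=\{\omega_j\}\cup\{\omega_{j,e}:e\ni j\}$. The cells of $F$ are $f_0=\{\omega_1,\dots,\omega_k\}$ and $f_e=\{\omega_{j,e},\omega_{l,e}\}$ for $e=\{j,l\}$. The partition $G$ keeps $f_0$ and splits each $f_e$.

If $e=\{j,l\}$ is an edge, the circuit through $C_j,f_0,C_l,f_e$ is broken by both $G$ and $F^*$. The CKCs of an independent set carry no circuit. So for both refinements the safe families are the independent sets. Every nonempty family meets $f_0$, so the maximal load is $\sum_A\lambda_A$, and \eqref{eq:price} equals $\chi^*(J)$. For the complete graph this is $k$.

The chromatic number satisfies $\chi^*(J)\le\chi(J)\le(1+\ln k)\chi^*(J)$ (Lov\'asz, 1975). For every $\varepsilon>0$, it is NP-hard to approximate within $k^{1-\varepsilon}$ (Zuckerman, 2007). The construction has polynomial size, and the last claim follows.
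\end{proof}

\subsection{Proof of Theorem~\ref{th:convex}}\label{a:convex}

Consider a signal with likelihood $t\in\mathbb R_{++}^F$, whose scale is irrelevant. At a cell $p$ with $q_p=q$, the posterior over $F$ is
\[
y_q(t)=\Bigl(\frac{q(f)\,t_f}{\langle q,t\rangle}\Bigr)_{f\in F}.
\]
Within each $p\cap f$ the posterior is proportional to the prior. So the feasible joint beliefs with full support are the image, under an injective affine map, of
\[
Y=\{(y_q(t))_{q\in Q}:t\in\mathbb R_{++}^F\}\ \subseteq\ Z=\prod_{q\in Q}\Delta^\circ(\supp q),
\]
where $\Delta^\circ$ denotes the strictly positive distributions.

Suppose the belief graph is a forest, and let $y\in Z$. We need $t$ to be proportional to $y_q/q$ on $\supp q$ for each $q$. Root each tree at a cell of $F$, set $t=1$ there, and move outward. When $q$ is reached, exactly one of its neighbors has a value, and this determines the values at the others. Hence $Y=Z$, which is convex. For a smaller support, delete the cells of $F$ outside it and any $q$ left isolated. The remaining graph is a forest, and the same argument applies.

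For the converse, we first show that $Y$ and $Z$ always have the same affine hull. Suppose $\sum_q\langle a_q,y_q\rangle=c$ on $Y$, and put $\ell_q(t)=\sum_fa_q(f)q(f)t_f$. Clearing denominators gives the polynomial identity
\[
\sum_{q\in Q}\ell_q(t)\prod_{q'\ne q}\langle q',t\rangle=c\prod_{q\in Q}\langle q,t\rangle .
\]
Thus $\langle q,t\rangle$ divides $\ell_q(t)\prod_{q'\ne q}\langle q',t\rangle$. Distinct probability vectors give non-proportional linear forms, so $\langle q,t\rangle$ divides $\ell_q(t)$. This means that $a_q$ is constant on $\supp q$. The equation therefore holds on all of $Z$.

If $Y$ is convex, it consequently has an interior point relative to $Z$. Suppose the belief graph has a cycle $q_1,f_1,q_2,\dots,q_m,f_m$, and set $f_0=f_m$. Every $y\in Y$ satisfies
\[
\prod_{j=1}^m\frac{y_{q_j}(f_j)}{y_{q_j}(f_{j-1})}=\prod_{j=1}^m\frac{q_j(f_j)}{q_j(f_{j-1})}.
\]
Moving a small mass from $f_m$ to $f_1$ in $y_{q_1}$ violates this equation. So $Y$ has no interior point, and it is not convex.

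It remains to prove the second part. The belief graph is obtained from the graph of cells by keeping one cell for each belief, so it is a forest whenever the latter is. Suppose instead that the graph of cells has a cycle. Let $p\ne p'$ be players' cells on it, labeled so that there is some $\omega\in p\setminus p'$. Since $p$ meets at least two cells of $F$, changing the weight of $\omega$ and renormalizing changes $q_p$ but not $q_{p'}$. Hence $q_p=q_{p'}$ is a nontrivial polynomial condition on $\mu$. For almost every prior the beliefs on the cycle are therefore distinct, and the belief graph has a cycle. \qed

\subsection{Proof of Theorem~\ref{th:common}}\label{a:common}

With one player the CKCs are the player's cells. In this subsection, beliefs are beliefs over $F$.

\begin{lemma}\label{le:target}
For every nonempty finite $T\subseteq\Delta(F)$ there is a one-player common-value game, with $v\in\{0,1\}$ depending only on the action, in which the mediator earns $1$ if the player's belief is in $T$ and $0$ otherwise.
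\end{lemma}

\begin{proof}
For $\nu\in T$, let the action $a_\nu$ have expected payoff
\[
2\langle\nu,\beta\rangle-\|\nu\|_2^2=\|\beta\|_2^2-\|\beta-\nu\|_2^2
\]
at belief $\beta$. For $f\in F$, let $a_{\nu,f}$ pay this amount plus $\kappa(\beta(f)-\nu(f))$. Here $\kappa>0$ is at most $\|\nu-\nu'\|_2^2$ for all distinct $\nu,\nu'\in T$. These expressions are affine in $\beta$, so they come from payoffs that depend only on the cell of $F$. The mediator earns $1$ from the actions $a_\nu$ and $0$ from the others. At $\beta=\nu$, the action $a_\nu$ is optimal. At $\beta\ne\nu$, some $a_{\nu,f}$ is strictly better than $a_\nu$.
\end{proof}

\heading{Part (a).}
Suppose the feasible set is convex, so that the belief graph is a forest. Let $G$ reveal the cell of $F$ and the belief $q_C$ of the player's cell $C$. In a common-value game, cells with equal beliefs pose the same problem to the mediator, so $V(F^*)=V(G)$.

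If $G$ broke a circuit at $f_j$, then $q_{C_j}\ne q_{C_{j+1}}$. The rest of the circuit would join these two neighbors of $f_j$ by a walk in the belief graph that avoids $f_j$. This is impossible in a forest. So $\C$ is safe, and Lemma~\ref{le:glue} gives $V(G)=V(F)$.

Now suppose the feasible set is not convex, and take a shortest cycle $q_1,f_1,\dots,q_m,f_m$ in the belief graph. Let $\nu^\pm$ be obtained from $q_1$ by moving mass $\pm\varepsilon$ from $f_m$ to $f_1$. Choose $\varepsilon>0$ so small that $\nu^\pm$ have the same support as $q_1$ and $q_2\notin[\nu^-,\nu^+]$. Use the game of Lemma~\ref{le:target} with $T=\{\nu^+,\nu^-,q_2,\dots,q_m\}$.

With $F^*$, the mediator optimizes separately in each cell. It earns $1$ in every cell whose belief lies on the cycle, by splitting $q_1$ into $\nu^\pm$ and revealing nothing at $q_2,\dots,q_m$.

The value $V(F)$ is attained. Indeed, signals may be taken to recommend an action for each cell, which makes the problem a finite linear program. Suppose $V(F)=V(F^*)$, and let $\tau$ be optimal. Then $\tau$ is optimal in each cell, so it moves every $q_j$ into $T$ with probability one. We claim that it leaves $q_2,\dots,q_m$ unchanged, and moves $q_1$ into $\{\nu^+,\nu^-\}$ with positive probability.

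If $m\ge3$, no two beliefs in $Q$ share two cells of $F$, since the cycle is shortest. The only points of $T$ supported within $\supp q_j$ are then $q_j$ for $j\ge2$, and $\nu^\pm$ for $j=1$. If $m=2$, the claim holds because posteriors average to the initial belief, $q_2\notin[\nu^-,\nu^+]$, and $q_1\ne q_2$.

Hence, for every signal $s$ and every $j\ge2$, $\tau(s\mid\cdot)$ is constant on $\supp q_j$. Going around the cycle gives $\tau(s\mid f_1)=\tau(s\mid f_m)$. No signal can then move $q_1$ to $\nu^+$ or $\nu^-$, a contradiction.

\heading{Part (b).}
The constant $\Pi(F)$ is valid for every prior, by Corollary~\ref{co:price}. No constant below $1$ is valid, so let $1\le c<\Pi(F)$. Let $\C_2$ be the set of the player's cells that meet at least two cells of $F$.

Cells outside $\C_2$ lie on no broken circuit. Those contained in $f$ can be added to every family that meets $f$, and any unused capacity of $f$ can be given to the family consisting of them alone. So the coordinates outside $\C_2$ of any point of $X$ can be raised to $1$. Since the constant vector $1/c$ is not in $X$, neither is the vector equal to $1/c$ on $\C_2$ and $0$ elsewhere. Separation, as in Appendix~\ref{a:main}, gives $w\ge0$ with
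\begin{equation}\label{eq:sep}
\sum_{C\in\C_2}w_C>c\,h(w).
\end{equation}
By continuity and scaling, we may assume that $w$ is a strictly positive probability vector.

Order the cells of $F$, and let $\varepsilon>0$ be small. For $U\subseteq F$ with $|U|\ge2$, let $\nu_U$ put mass $\varepsilon^{|U|}$ on every element of $U$ except the first, and the remaining mass on the first. Take $\phi$ and $\sigma^\eta$ from Appendix~\ref{a:main}, with $G=F^*$. Choose a strictly positive prior such that $\mu(C)=w_C$ for all $C$ and
\[
q_C(f)\ \propto\ \nu_{F(C)}(f)\,e^{\phi(C\cap f)}\qquad\text{for }C\in\C_2,\ f\in F(C).
\]
Use the game of Lemma~\ref{le:target} with $T=\{\nu_{F(C)}:C\in\C_2\}$. The signal $s^*$ moves $q_C$ to $\nu_{F(C)}$, so $V(F^*)\ge e^{-\eta}\sum_{C\in\C_2}w_C$.

Now take any $F$-experiment. Cells outside $\C_2$ never reach $T$. A cell $C\in\C_2$ reaches $\nu_{F(C)}$ only when $t_s$ fits $C$. By Lemma~\ref{le:fit}, these events have total probability at most $e^{2\eta}h(w)$.

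The cell $C$ can reach another target $\nu_U$ only if $U\subsetneq F(C)$. Take $f\in U$ that is not first in $U$, and hence not first in $F(C)$. Posteriors average to $q_C$, so the conditional probability of reaching $\nu_U$ is at most $q_C(f)/\nu_U(f)\le e^{\eta}\varepsilon$. Thus
\[
V(F)\le e^{2\eta}h(w)+|T|\,e^{\eta}\varepsilon .
\]
By \eqref{eq:sep}, $V(F^*)>cV(F)$ when $\eta$ and $\varepsilon$ are small. \qed

\subsection{Proof of Theorem~\ref{th:menu}}\label{a:menu}

The player's choices from a menu define an $F^*$-experiment, whose signal includes the chosen item. So $V^{\rm menu}(F)\le V(F^*)\le\Pi(F)V(F)$. Also, $V^{\rm menu}(F)\ge V(F)$.

Let $1\le c<\Pi(F)$. Separation gives $w\ge0$ with $\sum_Cw_C>c\,h(w)$. Take the game of Lemma~\ref{le:game} with $G=F^*$. If a cell $C$ lies inside one cell of $F$, its belief equals $\nu_C$ under every $F$-experiment. It therefore contributes $w_C$ whichever item is chosen. List the other cells as $C_1,\dots,C_\ell$, and choose distinct $f_j,f_j'\in F(C_j)$.

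\heading{The menu.}
Let $\sigma_j$ be a binary $F$-experiment with strictly positive likelihoods that agrees with $\sigma^\eta$ on $C_j$. Let $L\ge1$ bound all ratios $\sigma_j(s\mid f)/\sigma_j(s\mid f')$, and set
\[
R_j=2^jL,\qquad \alpha_j=\eta\,8^{-j}.
\]
Let $\rho_j$ be the binary $F$-experiment whose first signal has probability $\frac12$ on $f_j$ and $\frac1{4R_j}$ elsewhere. All its likelihood ratios are at most $2R_j$. Item $j$ runs $\sigma_j$ with probability $1-\alpha_j$ and $\rho_j$ with probability $\alpha_j$, using disjoint signal sets.

\heading{A side bet.}
Give the player a second decision, whether to accept a side bet. Its payoff is added to his original payoff and does not affect the mediator. The bet pays $M/\mu(f_j\mid C_j)$ on $C_j\cap f_j$ and $-MR_j/\mu(f_j'\mid C_j)$ on $C_j\cap f_j'$, for each $j$, and zero elsewhere. The two decisions are separable, so $V(F)\le e^{2\eta}h(w)$ still holds.

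At $C_j$, the option to bet after an $F$-experiment $\tau$ is worth
\[
M\sum_s\bigl(\tau(s\mid f_j)-R_j\,\tau(s\mid f_j')\bigr)^+ .
\]
Under item $j$ this is at least $M\alpha_j/4$. Under an item $k<j$ it is zero, because all likelihood ratios are at most $2R_k\le R_j$. Under an item $k>j$, only the signals of $\rho_k$ contribute, so it is at most $M\alpha_k\le M\alpha_j/8$.

Choose $M$ so that $M\alpha_\ell/8$ exceeds the range of the player's payoffs in the original game. At $C_j$ the player then strictly prefers item $j$, and he chooses $\IN$ after $s^*$. Therefore
\[
V^{\rm menu}(F)\ge(1-\eta)\,e^{-\eta}\sum_Cw_C .
\]
For small $\eta$, this exceeds $c\,e^{2\eta}h(w)\ge c\,V(F)$. \qed

\end{document}
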